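# Exact Inference over Weighted Orderings: Nearly ETH-Tight Exponents for All Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz, Martinez, Poole, and Simari (2016) compute the partition function of a model of weighted atomic preference statements in polynomial time, with a degree that grows with the linear cut size. We show how far this degree can be lowered on every minor-closed class of model graphs, when arbitrary non-negative rational weights are allowed. It is governed by the *skeleton width* $h$ of the class, which can be much smaller than both linear cut size and treewidth. A single algorithm achieves degree $O(h+1)$ on every class with finite $h$, with a constant factor that depends on the class. Under the Exponential Time Hypothesis (ETH), every algorithm needs degree $\Omega(h/\mathrm{polylog}\,h)$. Consequently, under ETH, the problem is fixed-parameter tractable for a minor-monotone parameter exactly when, for some grid, the parameter grows without bound both as the edges of the grid become long paths and as they become large bundles of two-edge paths.

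## Introduction

Knowledge about a ranking, a schedule, or a timeline often consists of uncertain pairwise comparisons. A weighted ordering model turns such comparisons into a distribution over linear orders. Lukasiewicz et al. (2016) reduced exact inference in these models to computing a partition function. Their algorithm takes $O(m\,n^{c+2})$ arithmetic operations for $n$ elements, $m$ atomic statements, and linear cut size $c$. The factor $n^c$ bounds the size of their counting tables, and they closed by asking when table entries can be treated separately to reduce it.

Part of the answer is known from counting linear extensions, which is the case of weights 0 and 1. There, treewidth can replace linear cut size (Kangas, Koivisto, and Salonen 2020), and the problem is W[1]-hard in treewidth (Eiben et al. 2019). These results concern the worst graphs of a given width. They do not say which structures force a high degree.

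**Example 1.** Consider two kinds of models. In the first, there are $k$ benchmark items, and every statement mentions one of them. In the second, the graph of statements can be drawn in the plane with all but $k$ elements on the outer face. In both, treewidth can grow with $k$. We will see that the degree must grow linearly with $k$ for the first kind, under ETH, while a degree independent of $k$ suffices for the second. ■

The difference has two causes. Transitivity gives identities that remove all cycles from a bounded set of statements. On the other hand, a long path or a large bundle of parallel paths can simulate any polynomial interaction between its ends. Skeleton width measures the treewidth of structures in which every cycle passes through such a path or bundle.

Theorem 11 shows that, under ETH, skeleton width determines the optimal degree on every minor-closed class up to a polylogarithmic factor. Theorem 13 derives the criterion for fixed-parameter tractability. Corollary 14 applies the lower bound to the two settings of Lukasiewicz et al.: under ETH, the degree must be $\Omega(c)$ for linear cut size $c$, and $\Omega(q/\log q)$ for conjunctive queries with $q$ atoms on a chain. The upper bounds are unconditional. The lower bounds use general rational weights.

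## Preliminaries

### Models as Integrals

A *model* $M$ consists of $n$ elements and statements $\langle u\succ v,w\rangle$, where $u\ne v$ and $w\ge0$ is rational. The weight of a linear order is the product of the weights of the statements it satisfies, and $Z(M)$ is the sum of these weights. We write $\|M\|$ for the bit length of $M$. Conditional probabilities of conjunctions are ratios of partition functions, with one statement added for each atom of the query and evidence (Lukasiewicz et al. 2016, Proposition 4).

The *graph* of $M$ joins two elements if some statement mentions both. The *linear cut size* of an ordering of the elements is the maximum, over its prefixes, of the number of elements in the prefix with a neighbor outside it. Its minimum over all orderings is the pathwidth (Kinnersley 1992).

Independent uniform points in $[0,1]$ induce a uniform linear order. Hence, for a model with graph $G=(V,E)$,

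$$\frac{Z(M)}{n!}=\int_{[0,1]^V}\prod_{uv\in E}w_{uv}(x_u,x_v)\,dx,\qquad w_{uv}=\alpha_{uv}+\beta_{uv}[x_u<x_v].$$

Here $[\cdot]$ is an indicator, and ties are ignored throughout. We call $w_{uv}$ an *edge function*. Any edge functions with non-negative rational values arise from a model. Edge functions on parallel edges multiply into a single edge function.

### Skeletons

We write $G'\preceq G$ if $G'$ is a minor of $G$, and $\mathrm{tw}$ for treewidth.

A *skeleton* is a loopless multigraph $H$ whose edges are labeled *plain*, *long*, or *thick*, such that the plain edges form a forest. Long and thick edges are called *heavy*. For $N\ge2$, the graph $H[N]$ is obtained by replacing each long edge by a path with $N$ edges, and each thick edge by $N$ internally disjoint paths with two edges. Note that $H[N]\preceq H[N+1]$. Define

$$h_N(G)=\max\{\mathrm{tw}(H): H[N]\preceq G\},\qquad h(\mathcal C)=\min_{N\ge2}\ \sup_{G\in\mathcal C}h_N(G).$$

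We call $h(\mathcal C)$ the *skeleton width* of the minor-closed class $\mathcal C$. Clearly $h_N(G)\le\mathrm{tw}(G)$.

**Example 2.** For $k\ge 2$, the graphs whose blocks have at most $k$ vertices have skeleton width 1, since for $N\ge k$ no heavy edge can lie on a cycle. The graphs with a vertex cover of size at most $k$ have skeleton width at least $k-1$, as shown by $K_k$ with all edges thick. ■

A *reduct* of $H$ is a skeleton $H'$ obtained from $H$ by deletions and contractions, with the surviving edges keeping their labels. Then $H'[N]\preceq H[N]$ for all $N$. Every simple topological minor of $H$ can be made a reduct: on each subdivided edge, keep one edge, heavy if possible, and contract the others.

### Results Used

ETH asserts that, for some $s>0$, 3-SAT on $r$ variables cannot be decided in time $O(2^{sr})$. A set $S$ is a *balanced separator* for a vertex set $W$ if each component left after deleting $S$ contains at most half of $W$.

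- **(T1)** Each planar graph is a minor of every graph of sufficiently large treewidth, and a topological minor if its maximum degree is three (Robertson and Seymour 1986).
- **(T2)** The edge set of a graph of treewidth at most $t$ can be recursively divided in two, down to single edges, so that each resulting set shares at most $t+1$ vertices with the remaining edges (Robertson and Seymour 1991).
- **(T3)** In a graph of treewidth $t$, every vertex set has a balanced separator of size at most $t+1$. If every vertex set has one of size at most $s$, the treewidth is at most $3s$ (Flum and Grohe 2006, Chapter 11).
- **(T4)** Every graph of treewidth at least $h$ has a topological minor with $h^{O(1)}$ vertices and treewidth $\Omega(h/\mathrm{polylog}\,h)$ (Chekuri and Chuzhoy 2015).
- **(T5)** Under ETH there is $\alpha>0$ such that, for each fixed graph of treewidth $w\ge2$, binary constraint satisfaction problems (CSPs) on that graph with domain size $D$ cannot be decided in time $O(D^{\alpha w/\log w})$ (Marx 2010; in this form, Cohen-Addad et al. 2021, Theorem 2.7).

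## An Algorithm for Bounded Skeleton Width

Fix $N\ge2$ and a graph $G=(V,E)$ of treewidth $t$. We divide its edges into boundedly many single edges and pieces that resist further division. The single edges are then replaced by forests, each of which is processed separately.

**Removing Cycles.** Orient the edges arbitrarily. Put $y_{uv}=[x_u<x_v]$ and $y_F=\prod_{e\in F}y_e$. The following identity is known (Varchenko and Gelfand 1987; Boussicault and Féray 2009).

**Lemma 3.** *For $E_0\subseteq E$, we have $\prod_{e\in E_0}w_e=\sum_Fc_F\,y_F$, where $F$ ranges over the forests in $E_0$. The number of arithmetic operations needed to find the $c_F$ is bounded in terms of $|E_0|$.*

*Proof.* Expand the product into monomials in the $y_e$. Traverse a cycle $C$, and let $C^+$ and $C^-$ be its forward and backward edges. Values cannot increase all the way around $C$, so $y_{C^+}\prod_{e\in C^-}(1-y_e)=0$. This expresses $y_C$ through monomials on proper subsets of $C$. Repeat until no monomial contains a cycle. □

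**Example 4.** For the cycle formed by $a\succ b\succ d$ and $a\succ c\succ d$,

$$y_{ab}y_{bd}y_{ac}y_{cd}=y_{ab}y_{bd}y_{ac}+y_{ab}y_{bd}y_{cd}-y_{ab}y_{bd}.$$

Summing over the 24 orders gives $2=3+3-4$. ■

**Solid Sets.** For $X\subseteq E$, let $V(X)$ be the set of ends of its edges. Put $\partial X=V(X)\cap V(E\setminus X)$ and $\lambda(X)=|\partial X|$. Since $\lambda$ is symmetric and submodular,

$$\lambda(X\setminus Y)+\lambda(Y\setminus X)\le\lambda(X)+\lambda(Y).\tag{1}$$

We use Menger's theorem in the following form. Suppose that $X'\subseteq X$ and that $\lambda(Y)\ge k$ whenever $X'\subseteq Y\subseteq X$. Then there are $k$ disjoint paths from $\partial X$ to $\partial X'$, with edges in $X\setminus X'$, that meet $V(X')$ only in their last vertices. A path may be a single vertex.

A *split* of $Q\subseteq E$ is a partition in which every part $X$ is a single edge or has $\lambda(X)<\lambda(Q)$. A *witness* for $Q$ is a skeleton $H_Q$ whose vertex set contains $A=\partial Q$, such that:

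- **(W1)** $H_Q[N]$ is a minor of $(V(Q),Q)$, with each $a\in A$ lying in the branch set of $a$.
- **(W2)** No path of plain edges joins two vertices of $A$.
- **(W3)** For each $S\subseteq V(H_Q)$, all but at most $2|S\setminus A|$ vertices of $A\setminus S$ lie in one component of $H_Q-S$.

**Lemma 5.** *There is a computable function $B(t,k,N)$ such that every $Q\subseteq E$ with $\lambda(Q)=k$ has a witness or a split into at most $B(t,k,N)$ parts.*

*Proof.* For $k\le1$, the edgeless skeleton on $A$ is a witness. Let $k\ge2$, and suppose that $Q$ has no split into at most $B$ parts. Put $\tau_0=t+k+1$ and $\nu_0=2^{\tau_0}+1$. Steps 1–3 construct a sequence of layers whose number grows computably and without bound with $B$. We choose $B$ so that $(N+1)\tau_0^2$ layers remain after Step 3.

*Step 1: finding layers.* Call a subset of $Q$ *small* if it is a single edge or has $\lambda<k$. For $X\subseteq Q$, let $\nu(X)$ be the least number of small sets whose union contains $X$. This function is monotone and subadditive.

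Take a cover of $Q$ by $\nu(Q)$ small sets of minimum total size. If two members overlapped, we could either discard a single edge or, by (1), replace one member by its difference with the other. So the cover is a split, and $\nu(Q)>B$.

A *filtration* of order at most $\tau$ is a sequence $Q\supseteq X_0\supset\dots\supset X_s$ in which $\lambda(X_j)\le\tau$ for all $j$ and every *layer* $X_{j-1}\setminus X_j$ has $\nu\ge\nu_0$.

Apply (T2) to $(V(Q),Q)$. This gives a binary tree of subsets of $Q$, each with $\lambda\le\tau_0$. From a node $X$ with $\nu(X)>\nu_0$, descend repeatedly to the child with larger $\nu$. Stop at the first $X'$ with $\nu(X\setminus X')\ge\nu_0$; this happens at a leaf at the latest. The parent of $X'$ has $\nu\ge\nu(X)-\nu_0$, so $\nu(X')\ge(\nu(X)-\nu_0)/2$. Iterating from $Q$ gives a filtration of order at most $\tau_0$ with as many layers as desired.

*Step 2: linking the layers.* Consider a filtration of order at most $\tau$ with $(2s+1)s$ layers. For $0\le i\le s$, look for a set $Y_i$ with

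$$X_{2is}\supseteq Y_i\supseteq X_{(2i+1)s}\quad\text{and}\quad\lambda(Y_i)<\tau.$$

If all $Y_i$ exist, they form a filtration of order at most $\tau-1$, and we repeat with it. This happens at most $\tau_0$ times. Otherwise, keep the $s$ layers for which no $Y_i$ exists.

After renumbering, we have $\lambda(X_j)=\tau\le\tau_0$ for all $j$. By Menger's theorem, there are disjoint paths $P_1,\dots,P_\tau$ from $\partial X_0$ to $\partial X_s$ in $R=X_0\setminus X_s$. Each path meets each $\partial X_j$, and therefore does so exactly once. Its edges before that vertex lie outside $X_j$, and its later edges lie inside.

The subpath of $P_i$ from $\partial X_{j-1}$ to $\partial X_j$ is its *portion* in layer $j$. An edge of that layer cannot touch $P_i$ outside this portion, since $P_i$ would then meet one of the two boundaries twice.

*Step 3: making the layers alike.* Let $W$ be the set of vertices on the paths. A *bridge* is either an edge of $R$ that has both ends in $W$ and is on none of the paths, or the set of edges incident with one component of $(V(R),R)-W$. Since $W$ contains every $\partial X_j$, each bridge lies in one layer. Its *type* is the set of paths it touches.

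Consider the following features of a layer: containing an edge of $P_i$, for each $i$, and containing a bridge of type $T$, for each $T$. Given $s^2$ layers and one feature, there are two cases.

- If $s$ consecutive layers lack the feature, keep only those layers and the portions of the paths in them.
- Otherwise, merge the layers into $s$ consecutive groups of $s$. Every new layer has the feature.

Neither operation changes the surviving bridges or their types. Both preserve the property that a feature occurs in all layers or in none. After at most $\tau_0+2^{\tau_0}$ applications, every feature has this property.

*Step 4: attaching $A$.* Each path is now a single vertex, called a *hub*, or has an edge in every layer and is called a *rail*. Two paths are *neighbors* if some bridge touches both. In that case, every layer has such a bridge. Partition $R$ into groups:

- For each type that contains no rail, the bridges of this type form a *hub group*.
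- For each component $\mathcal R$ of the neighbor relation on the rails, the edges of those rails and the bridges touching them form a *rail group*.

With $\ell$ hubs, there are at most $2^\ell+\tau-\ell\le2^\tau<\nu(R)$ groups. So some group $Y$ has $\nu(Y)\ge2$, and every set between $Y$ and $Q$ has $\lambda\ge k$. Menger's theorem gives $k$ disjoint paths from $A$ to $\partial Y$ that meet $V(Y)$ only in their last vertices. By contracting them, we identify $A$ with $k$ vertices of $\partial Y$. It remains to build the witness inside $Y$.

*Step 5: building the witness.* Suppose that $Y$ is a hub group. Then $A$ consists of hubs, and every layer has a bridge in $Y$ touching all of them. At most one of these bridges is a single edge, because $G$ is simple. Contracting the interiors of the others gives at least $N\binom k2$ common neighbors of $A$. So the complete graph on $A$ with all edges thick is a witness.

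Suppose that $Y$ is the rail group of $\mathcal R$. Each vertex of $A$ is an end of a rail in $\mathcal R$ or a hub that is a neighbor of such a rail. Choose the following pairs of neighbors as *links*: the edges of a spanning tree on $\mathcal R$, and, for each hub in $A$, one pair joining it to a rail in $\mathcal R$. There are fewer than $\tau$ links.

Select the layers numbered $j(N+1)$ for $1\le j\le k\tau$, and divide them into $k$ consecutive *rounds* of $\tau$ selected layers. Within each round, assign the links to distinct layers. In each selected layer, contract the portion of every rail in $\mathcal R$ to an *inner vertex*. If the layer has a link, realize it by a path through a bridge and contract this path to a plain edge. Each remaining stretch of a rail, including the first and the last, has at least $N$ edges and becomes a long edge. Keep these rails, the plain edges, and the hubs in $A$. This defines $H_Q$ and gives (W1).

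An inner vertex meets at most one plain edge, a rail end meets none, and no plain edge joins two hubs. Hence $H_Q$ is a skeleton and (W2) holds.

For (W3), we may assume $|S\setminus A|<k$. Then $S$ misses the inner vertices of some round, and these induce a connected graph. Every hub in $A\setminus S$ is adjacent to this graph. Every rail end in $A\setminus S$ is connected to it, unless its rail has an inner vertex in $S$. This leaves at most $2|S\setminus A|$ exceptions. □

Call $Q$ *solid* if it has no split into at most $B(t,\lambda(Q),N)$ parts.

**Lemma 6.** *Let $Q_1,\dots,Q_r$ be disjoint solid sets, and let $F\subseteq E$ be a forest disjoint from them. Let $J$ be the union of $F$ and a clique on each $\partial Q_i$. Then $\mathrm{tw}(J)\le6(h_N(G)+1)$.*

*Proof.* Let $H$ be the union of $F$ and witnesses $H_{Q_i}$, whose non-boundary vertices are kept distinct. A plain cycle cannot lie in one witness, and by (W2) it cannot pass through one. It would therefore lie in $F$. So $H$ is a skeleton. By (W1), $H[N]\preceq G$, and hence $\mathrm{tw}(H)\le h_N(G)$.

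Let $W\subseteq V(J)$. By (T3), it has a balanced separator $S$ in $H$ with $|S|\le h_N(G)+1$. Let $S'$ consist of $S\cap V(J)$ and, for each $i$, the exceptions given by (W3) for $S\cap V(H_{Q_i})$. Then $|S'|\le2|S|$. The ends of every edge of $J-S'$ lie in the same component of $H-S$. So $S'$ is a balanced separator for $W$ in $J$, and (T3) gives the bound. □

**Tables.** The *table* $\phi_P$ of $P\subseteq E$ is the integral of $\prod_{e\in P}w_e$ over the variables in $V(P)\setminus\partial P$. Thus $Z(M)=n!\,\phi_E$.

Fix an order of the boundary variables, and let $g_0,g_1,\dots$ be the lengths of the gaps into which they cut $[0,1]$. An order of all the variables that places $a_i$ integrated variables in gap $i$ contributes its weight times $\prod_i g_i^{a_i}/a_i!$. We therefore store a table as one polynomial of degree at most $n$ for each order of its variables. The coefficients have bit length polynomial in $\|M\|$.

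```
Algorithm Table(P)
Input: A non-empty edge set P.
Output: The table of P.
1. choose e in P; start with the parts {e} and, if non-empty, P - {e};
2. while some part Q with at least two edges is not solid do
3.     replace Q by a split into at most B(t, λ(Q), N) parts;
4. let E0 be the union of the one-edge parts and Q1,...,Qr the others;
5. for i := 1 to r do φi := Table(Qi);
6. compute the coefficients cF of Lemma 3 for E0;
7. for each forest F in E0 do
8.     ψF := integral of yF·φ1···φr over the variables outside ∂P;
9. return the sum of cF·ψF over all F.
```

Figure 1: Computing a table one forest at a time.

**Proposition 7.** *For each $N\ge2$, the value $Z(M)$ can be computed in time $f(t,N)\,\|M\|^{O(h_N(G)+1)}$, where $G$ is the graph of $M$ and $t=\mathrm{tw}(G)$. The function $f$ is computable, and the constant in the exponent is absolute.*

*Proof.* The case $E=\emptyset$ is trivial. Otherwise, compute $t$ (Bodlaender 1996) and call Table$(E)$. Correctness follows from Lemma 3, since the variables in $V(Q_i)\setminus\partial Q_i$ occur only in $Q_i$. Each call uses up its edge $e$, so there are at most $|E|$ calls.

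Write $h=h_N(G)\le t$. Each argument $P$ is $E$ or is solid, so Lemma 6 gives $\lambda(P)\le6h+7$. Hence $\lambda(P\setminus\{e\})\le6h+9$. A split lowers $\lambda$ on every part that is not a single edge, so the number of splits and parts in one call is bounded in terms of $t$ and $N$.

Having a split into boundedly many parts is a monadic second-order property. By Courcelle's theorem (1990), a split can be ruled out, or found by fixing the part of one edge at a time, in time $f(t,N)\,n^{O(1)}$.

For line 8, take an optimal tree decomposition of the graph $J$ of Lemma 6, whose size is bounded in terms of $t$ and $N$. Add $\partial P$ to every bag, and eliminate the other variables along this decomposition. Every intermediate function has at most $12h+14$ variables. It is itself an integral of a product of edge functions, so it has the representation described above. Each multiplication or integration therefore takes time $f(t,N)\,\|M\|^{O(h+1)}$. □

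## Lower Bounds for Arbitrary Skeletons

We now encode a CSP on a fixed skeleton $H$ into models whose graphs are minors of the graphs $H[N]$. Constant factors in this section may depend on $H$, but constants in exponents are absolute.

**Heavy Edges.** We first show that either kind of heavy edge can simulate any polynomial.

**Lemma 8.** *Fix a skeleton $H$. Suppose we are given a rational edge function $w_e$, possibly with negative values, for each plain edge, and a polynomial $K_e\in\mathbb Q[x,y]$ in dense representation for each heavy edge. If the input has length $\ell$, then*

$$\int_{[0,1]^{V(H)}}\ \prod_{e\text{ plain}}w_e\prod_{e=uv\text{ heavy}}K_e(x_u,x_v)\,dx\tag{2}$$

*can be computed in time $O(\ell^{O(1)})$ with an oracle for $Z$. The models passed to the oracle have positive weights, and their graphs are minors of graphs $H[N]$. If all edges of $H$ are long, their graphs are subdivisions of $H$.*

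*Proof.* The oracle lets us integrate products of signed edge functions. Indeed, adding a number $z$ to every edge function makes the integral a polynomial in $z$, of degree at most the number of edges. We interpolate it at integers large enough to make all values positive, and evaluate at $z=0$.

By interpolating in three more variables, we can allow coefficients in $\mathbb Q[\varepsilon,\zeta,\eta]$ of polynomial degree. Let $d\ge2$ be the least power of two that bounds the total degrees of all $K_e$. By reducing the results, we can then work over $\Lambda[\varepsilon]$, where

$$\Lambda=\mathbb Q[\zeta,\eta]/(\zeta^d+1,\ \eta^d-2).$$

A *network* is a graph with edge functions and two terminals, with variables $x$ and $y$. Its *kernel* is the integral over all other variables. For each heavy edge with polynomial $K$, we construct at most 64 networks of polynomial size, with a signed sum of kernels equal to

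$$\rho\,\varepsilon^rK(x,y)+O(\varepsilon^{r+1}),\tag{3}$$

where $r$ and the rational $\rho\ne0$ are known. The networks are paths if the edge is long, and minors of a bundle of two-edge paths if it is thick. Substituting these sums for the $K_e$ in (2) gives a constant number of integrals. In their signed sum, the coefficient of $\varepsilon^{\sum_e r_e}$ equals (2) times $\prod_e\rho_e$.

*Thick edges.* The polynomials $(1+ax+by)^d$, for integers $0\le a,b\le d$, span all polynomials of degree at most $d$, as interpolation in $a$ and $b$ shows. So some non-zero integer multiple $\rho K$ is an integer combination of them. Write its coefficients in binary, and use $2^i=(\eta^i)^d$ and $-1=\zeta^d$. This gives $\rho K=\sum_s\ell_s^d$ for polynomially many affine forms $\ell_s$ over $\Lambda$. The ring $\mathbb Q[\zeta]/(\zeta^d+1)$ is a field in which $\zeta^2$ is a primitive $d$-th root of unity. Therefore

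$$\Pi:=\prod_s\prod_{j=0}^{d-1}(1-\varepsilon\zeta^{2j}\ell_s)=\prod_s(1-\varepsilon^d\ell_s^d)=1-\rho\,\varepsilon^dK+O(\varepsilon^{2d}).$$

For $x<y$, a two-edge path realizes a multiple of any affine form:

$$\int_0^1\big(a_0+a_2+a_1[z<x]\big)\big(a_0+a_2[z<y]\big)\,dz=(a_0+a_2)(a_0+a_1x+a_2y).$$

Use one such path for each affine factor of $\Pi$, and add a direct edge with function $[x<y]$. The kernel is $\kappa\,\Pi\,[x<y]$, where $\kappa=1+O(\varepsilon)$ is the product of the scalars $a_0+a_2$. Subtracting it from the kernel $\kappa[x<y]$ of a single edge gives (3) times $[x<y]$, with $r=d$. Two more networks handle $y<x$ symmetrically.

*Long edges.* Put $m=d(d+2)$. Take a path with variables $x=z_0,z_1,\dots,z_{m+1}=y$, and give its $i$-th edge the function $[z_{i+1}<z_i]+\varepsilon\,a_i\,i!\,(m-i)!$, for $0\le i\le m$. Subtracting the kernel at $\varepsilon=0$ leaves $\varepsilon q_a+O(\varepsilon^2)$, where

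$$q_a(x,y)=\sum_{i=0}^m a_i\,x^i(1-y)^{m-i}.$$

It suffices to obtain $K$ by placing six kernels of this form in series, in either direction. This uses $2^6$ networks and gives $r=6$.

Let $\Delta=\{0,d+1,\dots,d(d+1)\}$. Place the following three kernels in series:

$$\sum_{i=0}^d x^i(1-z)^{m-i},\qquad q_b(z,z'),\qquad\sum_{k\in\Delta}(z')^{m-k}(1-y)^k.$$

After integration over $z$ and $z'$, the coefficient of $x^i(1-y)^k$ is

$$\sum_{j=0}^m b_j\,\frac{j!\,(m-i)!}{(m-i+j+1)!}\cdot\frac{(m-j)!\,(m-k)!}{(2m-j-k+1)!}.$$

This is a square linear system in $b$, with rows $(i,k)$ and columns $j$. After non-zero scalings of rows and columns, its entries are

$$(m+j+1)^{\underline i}\,(2m-j+1)^{\underline k},$$

where underlined exponents denote falling factorials. This is a polynomial in $j$ of degree exactly $i+k$. The sums $i+k$ take each value $0,\dots,m$ once, so the system is invertible.

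Thus three kernels give any $\sum_{i=0}^d p_i(x)f_i(y)$ with $\deg p_i\le d$, where $f_i(y)=(1-y)^{i(d+1)}$. Let $f_0^*,\dots,f_d^*$ be the dual basis of the span of the $f_i$ under the inner product of $L^2[0,1]$. Writing $K=\sum_i x^ip_i(y)$, we get

$$K(x,y)=\int_0^1\Big(\sum_i x^if_i(z)\Big)\Big(\sum_i p_i(y)f_i^*(z)\Big)\,dz,$$

and each factor is given by three kernels. All coefficients are found by rational linear algebra in polynomial time. □

**Plain Edges.** A plain edge can only compare two numbers. We make it test equality by choosing these numbers carefully and taking a signed sum over ways of breaking ties.

**Lemma 9.** *Fix a skeleton $H$ in which every vertex meets a heavy edge and every component of the plain forest has fewer than $2^L$ vertices. Suppose the oracle calls of Lemma 8 can be answered in time $O(\|M\|^\gamma)$, where $\gamma\ge1$. Then binary CSPs on $H$ with domain size $D$ can be decided in time $O(D^{O(L\gamma)})$.*

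*Proof.* Let $F$ be the set of plain edges, and let $r$ be the number of heavy edges. The components of $(V(H),F)$ are the *clusters* of level 1. In each cluster of level $j$, choose a centroid, that is, a vertex whose removal leaves components of at most half the size. Assign it level $j$, and let those components be clusters of level $j+1$. Every vertex $v$ receives a level $l(v)\le L$.

For $j\le l(v)$, let $z_j(v)$ be the centroid of the level-$j$ cluster containing $v$. For $j<l(v)$, let $e_j(v)$ be the plain edge joining $z_j(v)$ to the level-$(j+1)$ cluster containing $v$. We write each plain edge as $e=uv$ with $j=l(u)<l(v)$. Then $u=z_j(v)$ and $e=e_j(v)$, and $e_i(u)=e_i(v)$ for $i<j$.

*Records.* A *record* of $v$ is a tuple $a\in\{1,\dots,D\}^{l(v)}$. It proposes the value $a_j$ for $z_j(v)$, so its last entry is the value of $v$. We admit only records that satisfy the constraints between $v$ and its plain neighbors of lower level. A pair of records is *allowed* on a heavy edge if their last entries satisfy the constraint on that edge.

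A choice of one record per vertex is *consistent* if, on each plain edge $uv$, the record of $u$ is a prefix of the record of $v$. In a consistent choice, the $j$-th entries agree throughout each level-$j$ cluster. So the solutions of the CSP correspond bijectively to the consistent choices that are allowed on all heavy edges.

*Positions.* For $\sigma\in\{-1,1\}^F$, let $p_v^\sigma(a)\in(0,1)$ be the number whose digits in base $D+4$ are

$$a_1,\ \ 2+\sigma_{e_1(v)},\ \ a_2,\ \ 2+\sigma_{e_2(v)},\ \ \dots,\ \ a_{l(v)},\ \ 2.$$

All positions are multiples of $\delta=(D+4)^{-2L}$, and different records of a vertex have different positions.

Consider a plain edge $e=uv$ with records $a^u$ and $a^v$. If $a^u$ is not a prefix of $a^v$, their positions first differ in a record entry, so the comparison does not depend on $\sigma$. If it is a prefix, they first differ in the digits $2$ and $2+\sigma_e$. In both cases the positions are distinct, and the comparison depends on no sign other than $\sigma_e$. Summing over the signs separately gives

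$$\sum_\sigma\ \prod_{e=uv\in F}\sigma_e\,[p_u^\sigma(a^u)<p_v^\sigma(a^v)]=[\text{the choice is consistent}].\tag{4}$$

*Integration.* Put $T=\delta^{-3}$ and $\psi(s)=(1-s^2)^T$. On $[-1,1]$ we have $0\le\psi\le1$, and $\psi(s)\le\theta:=e^{-1/(4\delta)}$ when $|s|\ge\delta/2$. For each $\sigma$, give each plain edge $e=uv$ the function $\sigma_e[x_u<x_v]$, and each heavy edge $e=uv$ the polynomial

$$K_e^\sigma(x,y)=\sum_{(a,a')\text{ allowed}}\psi\big(x-p_u^\sigma(a)\big)\,\psi\big(y-p_v^\sigma(a')\big).$$

These polynomials have length $D^{O(L)}$. By Lemma 8, the sum $\Sigma$ of the integrals (2) over all $\sigma$ can be computed within the claimed time.

Expand $\Sigma$ into at most $2^{|F|}D^{2Lr}$ terms, by choosing $\sigma$ and an allowed pair on each heavy edge. If two heavy edges choose different records for a common end, the integrand has absolute value at most $\theta$ everywhere. In any other term, restrict each $x_v$ to the open interval of length $\delta$ centered at its position. This changes the term by at most $\theta$. On the resulting box, the product of the plain functions is constant and equals the corresponding summand of (4). The other factors integrate to

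$$\mu=\prod_v\int_{-\delta/2}^{\delta/2}\psi(s)^{d_v}\,ds,$$

where $d_v\ge1$ is the number of heavy edges at $v$. By (4), the quotient $\Sigma/\mu$ differs from the number of solutions by at most $2^{|F|}D^{2Lr}\theta/\mu$.

Bernoulli's inequality gives $\psi(s)^{d_v}\ge1/2$ for $|s|\le1/(2Td_v)$, so $\mu\ge\prod_v(2Td_v)^{-1}$. Since $\theta$ decreases faster than any power of $D$, the error is below $1/2$ once $D$ exceeds a constant depending on $H$. Computing the rational number $\mu$ and rounding $\Sigma/\mu$ then gives the number of solutions. Smaller domains are handled by enumeration. □

**Small Skeletons.** The hypotheses of Lemma 9 can always be met, with small $L$, at a polylogarithmic cost in treewidth.

**Lemma 10.** *For all sufficiently large $h$, every skeleton of treewidth at least $h$ has a reduct with $h^{O(1)}$ vertices and edges and treewidth $\Omega(h/\mathrm{polylog}\,h)$, in which every vertex meets a heavy edge.*

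*Proof.* By (T4), there is a simple topological minor $H'$ of the stated size and treewidth. We may assume that its minimum degree is at least three, since deleting vertices of degree at most one and suppressing vertices of degree two preserves any treewidth above two. Regard $H'$ as a reduct, and root each component of its plain forest.

Call a vertex *bare* if it meets no heavy edge. A bare vertex has at least two children. For each bare vertex, contract the edge to a child with the smallest subtree. Each contracted set is a downward path in which exactly the last vertex is not bare. So no loops arise, and every new vertex meets a heavy edge.

Subtree sizes at least halve along such a path, so it has at most $1+\log_2|V(H')|$ vertices. The contraction therefore divides $\mathrm{tw}(H')+1$ by at most this number. □

## The Classification

**Theorem 11.** *There are absolute constants $a,b>0$ and a single algorithm such that the following hold for every minor-closed class $\mathcal C$, with $h=h(\mathcal C)$.*

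1. *If $h<\infty$, the algorithm computes $Z(M)$ for all models with graphs in $\mathcal C$ in time $O(\|M\|^{b(h+1)})$, where the constant factor depends on $\mathcal C$.*
2. *Assume ETH. If any algorithm computes $Z(M)$ for all these models in time $O(\|M\|^\gamma)$, then $h<\infty$, and $\gamma\ge a\,h/\log^b h$ whenever $h\ge2$.*

*Proof.* For the first part, run the algorithm of Proposition 7 for $N=2,3,\dots$ in parallel, giving run $N$ a $2^{-N}$ share of the steps. Return the first answer; every run is correct. If $h<\infty$, then $\mathcal C$ has bounded treewidth, since otherwise (T1) would put all subdivisions of all grids in $\mathcal C$. Also, some $N$ satisfies $h_N(G)\le h$ throughout $\mathcal C$. That run gives the bound.

For the second part, let $h'\le h$ be a sufficiently large integer. For every $N$, some skeleton $H$ of treewidth at least $h'$ has $H[N]\in\mathcal C$. Lemma 10 replaces these skeletons by reducts from a finite set. One reduct $H^*$ occurs for infinitely many $N$, so $H^*[N]\in\mathcal C$ for all $N$.

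Apply Lemma 9 to $H^*$ with $L=O(\log h')$. By (T5), we get $\gamma=\Omega(h'/\mathrm{polylog}\,h')$. This excludes $h=\infty$ and proves the bound for large $h$. For the remaining values of $h$, decrease $a$ and use $\gamma\ge1$, which holds because the weights must be read. □

The classes of large skeleton width have a simple description. Let $\Gamma_g^{\rm long}$ and $\Gamma_g^{\rm thick}$ be the $g\times g$ grid with all edges long and all edges thick, respectively.

**Lemma 12.** *For every $g$ there is $w(g)$ such that every skeleton of treewidth greater than $w(g)$ has $\Gamma_g^{\rm long}$ or $\Gamma_g^{\rm thick}$ as a reduct.*

*Proof.* By (T1), we may pass to a reduct that is an arbitrarily large patch of the hexagonal lattice. Every hexagon contains a heavy edge. Color the hexagon by the position and label of one such edge, using twelve colors.

The Gallai–Witt theorem (Graham, Rothschild, and Spencer 1990) states that, for any finite $S\subset\mathbb Z^2$, a large enough box colored with a fixed number of colors contains a monochromatic set $v+dS$ with $d\ge1$. Apply it to the hexagons, with $S$ a large ball. We obtain parallel heavy edges that all have the same label.

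Contract all edges in one of the other two directions of the lattice. The patch becomes part of a square grid. In suitable coordinates, the chosen edges include the vertical edges from $(di,dj)$ to $(di,dj+1)$ for all $(i,j)$ in a large square. Keep every $d$-th row and column, and contract the paths between their crossings to single edges, retaining the chosen edges. This gives a large grid whose vertical edges all have the same heavy label.

Finally, contract the horizontal edge from $(i,j)$ to $(i+1,j)$ when $i+j$ is even, and delete it otherwise. The vertical edges now form a square lattice turned by 45 degrees, which contains the required grid. □

A parameter $p$ from graphs to $\mathbb N\cup\{\infty\}$ is *minor-monotone* if $G'\preceq G$ implies $p(G')\le p(G)$. We call computing $Z$ *fixed-parameter tractable* in $p$ if one algorithm does so in time $f(p(G))\,\|M\|^{O(1)}$ whenever $p(G)$ is finite. Since $p$ is arbitrary, we do not require $f$ to be computable.

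**Theorem 13.** *Let $p$ be minor-monotone. Computing $Z$ is fixed-parameter tractable in $p$ if, for some $g$, both $p(\Gamma_g^{\rm long}[N])$ and $p(\Gamma_g^{\rm thick}[N])$ tend to infinity with $N$. Under ETH, this condition is also necessary.*

*Proof.* The classes $\mathcal C_k=\{G:p(G)\le k\}$ are minor-closed. If the condition holds, each $\mathcal C_k$ omits both graphs for some $N$. Lemma 12 then gives $h(\mathcal C_k)\le w(g)$, and Theorem 11 gives a degree independent of $k$.

If the condition fails, then for every $g$ some $\mathcal C_k$ contains one of the two sequences entirely. For $g\ge2$, this gives $h(\mathcal C_k)\ge g$. By Theorem 11, no degree works for all $k$. □

We now return to Example 1 and to the settings of Lukasiewicz et al.

**Corollary 14.** *Under ETH there is $a>0$ such that, for all fixed $c,q\ge2$:*

1. *$Z(M)$ cannot be computed in time $O(\|M\|^{ac})$ for models of linear cut size at most $c$, even if every statement mentions one of $c$ given elements.*
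2. *Probabilities of conjunctions of at most $q$ atoms cannot be computed in time $O(\|M\|^{aq/\log q})$ for chain models $\{\langle u_{i-1}\succ u_i,w_i\rangle:2\le i\le n\}$.*

*Proof.* It suffices to treat large $c$ and $q$. Let $\gamma$ be the degree of a supposed algorithm.

For the first part, let $H$ be $K_c$ with all edges thick. The vertices of $H$ cover every graph passed to the oracle, and listing them first gives linear cut size at most $c$. By dividing its vertices into $c$ groups, 3-colorability of an $r$-vertex graph becomes a CSP on $K_c$ with $D=3^{\lceil r/c\rceil}$. Lemma 9 with $L=1$ decides it in time $2^{O(\gamma r/c)}$. Under ETH, 3-colorability needs time $2^{\Omega(r)}$, so $\gamma=\Omega(c)$.

For the second part, let $H$ be a bounded-degree expander with at most $q/2$ edges and treewidth $\Omega(q)$, with all edges long. The graph of an oracle model $M$ is a subdivision of $H$. Delete the at most $q$ edges incident with branch vertices. The remaining edge functions are positive, so each is a constant multiple of the function of a single statement in either direction. Join the remaining paths into one chain $M_0$ by statements of weight 1. Up to a known factor,

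$$Z(M)=Z(M_0)\sum_o w(o)\,P_{M_0}(o).$$

Here $o$ ranges over the orientations of the deleted edges, read as conjunctions, and $w(o)$ is the product of the corresponding values of their edge functions. The value $Z(M_0)$ is computable in polynomial time (Lukasiewicz et al. 2016). So each oracle call reduces to at most $2^q$ queries on a chain. Lemma 9 with $L=1$ and (T5) give $\gamma=\Omega(q/\log q)$. □

**Corollary 15.** *If the graph of $M$ has a plane drawing with at most $k$ vertices off the outer face, then $Z(M)$ can be computed in time $f(k)\,\|M\|^{O(1)}$.*

*Proof.* These graphs form a minor-closed class. Suppose that it contains $H[k+2]$, where $H$ is a connected skeleton. The replacement of each heavy edge has more than $k$ new vertices, so one of them is on the outer face. Keeping one path through that vertex gives a drawing of $H$ in which every heavy edge borders the outer face.

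The boundary of each bounded face contains a cycle, and hence a heavy edge. In the dual graph, the outer face is therefore adjacent to all other faces. Deleting it leaves an outerplanar graph, so the dual has treewidth at most 3. The treewidths of a plane graph and its dual differ by at most one (Bouchitté, Mazoit, and Todinca 2003). So the class has skeleton width at most 4, and Theorem 11 applies. □

## Related Work

The closest complexity results concern linear extensions. Kangas et al. (2016) count them in time $O(n^{t+4})$ for cover graphs of fixed treewidth $t$, and Kangas, Koivisto, and Salonen (2020) improve this to $\tilde O(n^{t+3})$. Eiben et al. (2019) prove W[1]-hardness in $t$ under Turing reductions; Amarilli, Monet, and Sagar (2026) state and use the version for pathwidth. It was thus already known that, unless FPT = W[1], the degree cannot be independent of the linear cut size. We know of no earlier classification by minor-closed classes. A recent preprint (arXiv:2612.45250) classifies counting problems on orders by the permitted relations instead.

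For conventional constraint networks with large domains, treewidth determines the degree up to a logarithmic factor under ETH (Marx 2010). Our lower bound rests on that theorem, although its analogue for weighted orderings is false. Thilikos and Wiederrecht (2024) classify minor-closed classes for another counting problem, that of perfect matchings.

Several ingredients come from earlier work. The integral representation goes back to the order polytope (Stanley 1986), and Cantwell and Moore (2022) use polynomial messages for distributions over rankings. Boussicault and Féray (2009) already use the identity of Lemma 3 to reduce computations on graphs to forests. The two structures in Lemma 5 are rooted variants of the complete bipartite graphs and generalized wheels of Geelen and Joeris (2016). Lemma 6 adapts the principle that well-linked pieces can be replaced by their boundaries at little cost in width; see, for example, Korhonen (2025). The product over roots of unity in Lemma 8 is the device used by Kumar (2020) for depth-three circuits.

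## Summary and Outlook

Under ETH, skeleton width determines the degree of exact inference on every minor-closed class up to a polylogarithmic factor. Two families of grids decide which minor-monotone parameters give fixed-parameter tractability. The algorithm obtains its savings by treating the forests of a model separately, and the lower bound shows that no other method can lower the degree much further on any such class.

Three questions remain. The first is whether the polylogarithmic gap can be reduced to the single logarithm inherited from (T5). The second is the classification for weights 0 and 1, to which our algorithm applies but our lower bounds do not. The third is practical: the constants from Lemma 5 are very large and we have not implemented the algorithm. Since it is correct for any choice of splits, they could instead be chosen heuristically.
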